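\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathrm{Reg}}
\newcommand{\Sur}{\mathrm{Sur}}
\newcommand{\PLAN}{\mathsf{PLAN}}
\newcommand{\POST}{\mathsf{POST}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Revenue Optimization against Strategic Buyers\\ with Unknown Time Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study repeated sales to a strategic buyer when the seller knows neither her
valuation nor her discounting, which may be any non-increasing sequence of
weights. We show that a mechanism with regret $r$ against myopic buyers has
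regret $\Omega(\Phi_r(\gamma))$ against \emph{every} discount sequence $\gamma$,
for an explicit function $\Phi_r$. We then give a single mechanism, independent
of $\gamma$, with regret $O((r+\Phi_r(\gamma))\log T)$ against every $\gamma$.
The optimal trade-offs among all time preferences thus form a one-parameter
family, up to a logarithmic factor. Unlike for geometric discounting, ignorance
has a polynomial cost. If $D$ is the mean round under the buyer's weights, the
optimal regret is of order $D$ for an informed seller and of order $D^{3/2}$ in
the worst case for an uninformed one, up to logarithms. We also implement our
mechanism with posted prices alone. The resulting algorithm needs no tuning to
the buyer and is optimal up to polylogarithmic factors against geometric,
polynomial and hyperbolic discounting simultaneously.
\end{abstract}

\section{Introduction}

A publisher selling advertisement space often meets the same advertiser many
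times, with no competing bidder. He would like to learn her valuation from her
purchases. She knows this, and may turn down profitable offers to obtain lower
prices later. \citet{ARS} modeled this situation as a game over $T$ rounds in
which the buyer weighs her surplus at round $t$ by $\gamma_t$, for a
non-increasing sequence $\gamma$. They introduced the notion of
\emph{strategic regret} and proved that it is always in $\Omega(T_\gamma)$, where
$T_\gamma=\sum_t\gamma_t$. Their upper bounds were for geometric sequences, and
they proposed polynomial discounting as a direction for further study.

The geometric case has since received much attention. By penalizing rejections
in the fast search of \citet{KL}, \citet{MM} reduced the regret from
$O(T_\gamma\sqrt T)$ to $O(T_\gamma\log T\log\log T)$. This was followed by the
bounds $O(T_\gamma\log T_\gamma\log\log T)$ of \citet{Drutsa17} and
$O(\log T+T_\gamma\log T_\gamma)$ of \citet{HLNW}. Recently, \citet{Zuo} obtained
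$O(T_\gamma)$ by offering menus in place of prices. All of these bounds require
tuning to the discount factor. \citet{HLNW} also handled an unknown factor, at
the cost of logarithmic terms multiplying $T_\gamma$, and asked whether one
design can be optimal over a wide range of discount factors. Less is known
outside the geometric family. \citet{Drutsa17b} extended his analysis to
geometrically concave sequences, and \citet{VD} studied a Bayesian version of
the problem with known sequences.

A seller who does not know the buyer's valuation has little reason to know the
shape of her time preferences. A buyer with a campaign deadline does not discount
geometrically. Neither does a buyer who is unsure of the rate at which she will
leave the market \citep[cf.][]{Weitzman}. We therefore ask what the seller can
achieve when the \emph{whole sequence} $\gamma$ is private.

One might expect a complicated answer, since a seller could favor some sequences
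at the expense of others in many ways. We show that essentially one choice
matters: the regret $r$ that he accepts against a myopic buyer. Let
$\Gamma_t=\sum_{s\ge t}\gamma_s$, let $H(x)$ be the weight of the first $x$
rounds, and set
\begin{equation}\label{eq:phi}
 \Lambda_r=\inf_{0<u\le 1}\big\{u\,\Gamma_1+H(r/u)\big\},
 \qquad
 \Phi_r(\gamma)=\sum_{t=1}^T\min\Big(1,\frac{\Gamma_t}{\Lambda_r}\Big).
\end{equation}
We give a mechanism $\PLAN_r$ with regret $O((r+\Phi_r(\gamma))\log T)$ for all
$\gamma$ at once (Section~\ref{sec:plans}). Conversely, any mechanism with regret
$r$ against myopic buyers has regret at least $\Phi_r(\gamma)/16$ for each
individual $\gamma$ (Section~\ref{sec:lower}). In terms of the \emph{duration}
$D=\sum_t t\gamma_t/\sum_t\gamma_t$, and up to logarithms, the optimal regret is
$D$ when $\gamma$ is known and $D^{3/2}$ in the worst case when it is not. A
polynomial gap already appears for hyperbolic discounting with an unknown time
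scale (Section~\ref{sec:examples}).

In $\PLAN_r$, the buyer selects a price plan before the first round. With posted
prices she can communicate only by accepting or rejecting, and each answer has a
cost that depends on the unknown $\gamma$. In Section~\ref{sec:post} we make this
cost negligible without knowing it. This yields a posted-price algorithm that
simulates $\PLAN_r$ after $O(\log^6T)$ rounds. It requires the first
$O(\log^6 T)$ weights to agree with some mixture of geometric sequences. The
later weights are arbitrary.

We use three existing tools. Reports are rewarded by a quadratic scoring rule
\citep{Savage}, which also appears in the discussion of myopic buyers by
\citet{Zuo}. Impatient buyers are kept truthful by delays, as in \citet{MM} and
\citet{HLNW}. Our communication scheme uses a polynomial with bounded
coefficients and a high-order zero at $1$, of the kind studied by \citet{BEK}.
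The form of our result is analogous to the Pareto regret frontier for bandits
\citep{Lattimore}. We do not improve the logarithmic factors in the bounds above
for a known geometric sequence.

\section{Setup}\label{sec:setup}

One good is for sale in each of $T\ge16$ rounds. The buyer privately holds a
valuation $v\in[0,1]$ and a \emph{discount sequence}
$\gamma_1\ge\dots\ge\gamma_T>0$. As in \citet{ARS}, weights are attached to
calendar rounds, so her preferences are consistent over time.

A \emph{posted-price algorithm} offers a possibly random price $p_t\in[0,1]$ at
round $t$ and observes only whether it is accepted. More generally, a
\emph{mechanism} is any protocol, possibly with messages and randomization, that
determines an allocation and a non-negative payment at each round. The buyer may
leave before any round, after which she receives and pays nothing. With posted
prices, leaving means rejecting all further offers.

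The seller commits to a mechanism $\A$. A strategy of the buyer then induces a
probability $x_t$ of receiving the good and an expected payment $\pi_t$ at each
round. She maximizes her surplus $\sum_t\gamma_t(vx_t-\pi_t)$, and we assume that
the maximum is attained. The strategic regret against $\gamma$ is
\[
 \R(\A,\gamma)=\sup\Big(Tv-\sum_{t=1}^T\pi_t\Big),
\]
where the supremum is over valuations and their optimal strategies. Our upper
and lower bounds hold however the buyer breaks ties.

\begin{definition}
The \emph{myopic regret} of $\A$ is
$r(\A)=\liminf_{\beta\downarrow0}\R\big(\A,(\beta^{t-1})_{t\le T}\big)$.
\end{definition}

Put $\gamma_t=0$ for $t>T$, and write $\Gamma=\Gamma_1$ and
$H(x)=\int_0^x\gamma_{\lceil s\rceil}\,ds$. The function $H$ is concave and
non-decreasing, with $H(0)=0$ and $H(x)=\Gamma$ for $x\ge T$. In particular
$H(cx)\le cH(x)$, and hence $\Lambda_{cr}\le c\Lambda_r$, for $c\ge1$. The
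duration can be written as $D=\sum_t\Gamma_t/\Gamma\ge1$. Neither $D$ nor
$\Phi_r$ changes when $\gamma$ is rescaled.

The quantities in \eqref{eq:phi} have the following meaning. A seller with myopic
regret $r$ can deny the good to a myopic buyer of valuation $u$ for at most $r/u$
rounds, and can charge her at most $u$ per round. Any buyer may imitate her. Thus
$\Lambda_r$ bounds what the seller can make any buyer lose, relative to receiving
every good for free. This is his entire budget for incentives. At round $t$ the
buyer still has weight $\Gamma_t$ at stake, and a budget of $\Lambda_r$ brings
the price only within about $\Gamma_t/\Lambda_r$ of her valuation.

\begin{lemma}\label{lem:duration}
For all $r>0$ and all $\gamma$, we have
$D\le\Phi_r(\gamma)\le\max\big(2D,\,D^{3/2}/\sqrt r\big)$.
\end{lemma}

\begin{proof}
Letting $u\to0$ gives $\Lambda_r\le\Gamma$, which proves the first inequality.
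By Markov's inequality $H(2D)\ge\Gamma/2$, so concavity gives
$H(x)\ge\Gamma\min(\frac12,\frac{x}{4D})$. Since
$u+\frac{r}{4Du}\ge\sqrt{r/D}$, we obtain
$\Lambda_r\ge\Gamma\min(\frac12,\sqrt{r/D})$. Finally,
$\Phi_r\le D\Gamma/\Lambda_r$.
\end{proof}

\section{Menus of price plans}\label{sec:plans}

A \emph{plan} is a random sequence of prices that does not react to the buyer's
answers. Once a plan is fixed, she accepts every price below $v$ and rejects
every price above it. In this section the seller lets her select a plan from a
finite menu.

A first attempt would be to ask for her valuation, reward accuracy during a
trial period, and charge the reported value afterwards. This has two defects.
First, she lowers her report for the sake of the early rounds, and the seller
pays for this until round $T$. We therefore ask for a separate report for each
dyadic block of time. Second, the right length of the trial depends on $\gamma$.
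We let her choose it: a longer trial permits lower reports, but each of its
rounds is slightly less likely to offer the lowest regular price.

Let $K=\lceil\log_2T\rceil$ and $\eta=2^{-K}\le1/T$. For $1\le j\le K$, let
$B_j=\{t\le T: 2^{j-1}<t\le2^j\}$. Fix an integer $r\ge1$. For each \emph{level}
$i\in\{0,\dots,K-2\}$ define
\[
 f_i=2^{-i}\ge4\eta,\qquad n_i=r2^i,\qquad
 \theta_i=\frac12-\frac{i}{4K}\in\Big[\frac14,\frac12\Big].
\]
We call $f_i$ the \emph{floor} of level $i$.

\begin{definition}
The menu of $\PLAN_r$ has one plan for each level $i$ and each vector of reports
$q_1,\dots,q_K\in\eta\mathbb Z\cap[f_i,1]$.
\begin{itemize}
\item In each \emph{trial} round $t\le n_i$, the price is $f_i$ with probability
$\theta_i$, is $q_j/2$ with probability $q_j/(2K)$ for each $j$, and is $1$ with
the remaining probability.
\item In each round $t>n_i$ with $t\in B_j$, the price is $q_j-2\eta$.
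\end{itemize}
\end{definition}

Since $2q(v-q/2)=v^2-(q-v)^2$, the expected undiscounted surplus of a trial round
is
\begin{equation}\label{eq:g}
 g=\theta_i(v-f_i)_++\frac1{4K}\sum_{j=1}^K\big(v^2-(q_j-v)^2\big)_+\le\frac{3v}4 .
\end{equation}
With $\omega_j=\sum_{t\in B_j,\,t>n_i}\gamma_t$, the surplus of the plan is
\begin{equation}\label{eq:sur}
 \Sur=g\,H(n_i)+\sum_{j=1}^K\omega_j\,(v-q_j+2\eta)_+ .
\end{equation}
For a fixed level, this expression is separable in the reports. The next lemma
treats one of them.

\begin{lemma}\label{lem:score}
Let $v\ge16\eta$, $w>0$ and $\omega\ge0$, let $\bar q=\eta\lfloor v/\eta\rfloor$,
and define
\[
 \psi(q)=\frac{w}{4K}\big(v^2-(q-v)^2\big)_++\omega\,(v-q+2\eta)_+ .
\]
If $q\ge0$ and $\psi(q)\ge\psi(\bar q)-\frac{w\eta^2}{4K}$, then
$0<v-(q-2\eta)\le4\eta+8K\omega/w$.
\end{lemma}

\begin{proof}
If $q\ge v+2\eta$, then $\psi(q)\le\frac w{4K}(v^2-4\eta^2)$, while
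$\psi(\bar q)\ge\frac w{4K}(v^2-\eta^2)$. This contradicts the hypothesis and
proves the first inequality. The second is immediate unless $d=v-q\ge2\eta$. In
that case
\[
 \frac{w\eta^2}{4K}\ge\psi(\bar q)-\psi(q)\ge\frac w{4K}(d^2-\eta^2)-\omega d .
\]
Hence $d^2/2\le d^2-2\eta^2\le4K\omega d/w$, that is, $d\le8K\omega/w$.
\end{proof}

In Section~\ref{sec:post} the buyer's selection will be slightly perturbed, so we
analyze all nearly optimal plans.

\begin{proposition}\label{prop:plan}
Suppose that the buyer selects a plan whose surplus is within
$\epsilon=\gamma_1\eta^2/(4K)$ of the best in the menu. Then, for every
realization of the prices, the revenue is at least $Tv-CK(r+\Phi_r(\gamma))$,
where $C$ is a universal constant.
\end{proposition}

\begin{proof}
If $v<16\eta$, then $Tv\le16$, so assume $v\ge16\eta$. Let $i$ be the selected
level, and write $f=f_i$, $n=n_i$ and $w=H(n)\ge\gamma_1$. Let
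$S=\sum_{t\le T}\min(1,32K\Gamma_t/w)$. We compare the selected plan with four
alternatives.

\emph{Step 1: $f\le v$.} Suppose that $f>v$. Then the first term of \eqref{eq:g}
vanishes, and each round after the trial yields at most $2\eta$. Move to level
$K-2$, keeping the same reports. The first term of \eqref{eq:g} becomes at least
$(v-4\eta)/4\ge3\eta$. No round is worse than before, and the first round gains
at least $3\eta\gamma_1>\epsilon$. This is a contradiction.

\emph{Step 2: the regret after the trial is at most $4+2S$.} By Step 1, any
report can be replaced by $\bar q$ without changing level. By \eqref{eq:sur} and
Lemma~\ref{lem:score}, the price in each round $t>n$ of $B_j$ is accepted, and
the regret of that round is at most $4\eta+\min(1,8K\omega_j/w)$. For $t\in B_j$
we have $\omega_j\le\Gamma_{\lceil t/2\rceil}$. Summing over $t$ gives the claim.

\emph{Step 3: the regret during the trial is at most $8Kr+2S$.} This regret is at
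most $vn$. If $f\ge v/(8K)$, then $vn=vr/f\le8Kr$. Otherwise $i\ge1$ and
$2f\le v$. Move to level $i-1$ with reports $\max(q_j,2f)$. No report moves away
from $v$, and the first term of \eqref{eq:g} increases by
\[
 \theta_{i-1}(v-2f)-\theta_i(v-f)\ge\frac v{4K}-f\ge\frac v{8K}.
\]
The buyer gains at least $\frac v{8K}H(n/2)$ in the first $n/2$ rounds and loses
at most $v\Gamma_{n/2+1}$ afterwards. Since $\epsilon\le\frac v{16K}H(n/2)$, we
must have
\[
 \Gamma_{n/2+1}\ge\frac{H(n/2)}{16K}\ge\frac{w}{32K}.
\]
Thus $n/2<T$ and the first $n/2$ terms of $S$ are equal to $1$, so $n\le2S$.

\emph{Step 4: $\Lambda_r\le73w$.} If $i\ge K-4$, then $n\ge T/16$, so
$w\ge\Gamma/16\ge\Lambda_r/16$. Otherwise level $i+3$ exists. In the selected
plan, all prices after the trial are at least $f/2$. By \eqref{eq:g} and Step 1,
\[
 v\Gamma-\Sur\ge\frac v4w+\frac f2(\Gamma-w)\ge\frac{f\Gamma}4 .
\]
For the plan of level $i+3$ with all reports equal to $f/8$, the same quantity
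is at most $H(8n)+f\Gamma/8\le8w+f\Gamma/8$. Hence
$f\Gamma/8\le8w+\epsilon\le9w$. Taking $u=f$ in \eqref{eq:phi} gives
$\Lambda_r\le f\Gamma+w\le73w$.

By Steps 2 and 3, the total regret is at most $4+8Kr+4S$. By Step 4,
$S\le32\cdot73\,K\,\Phi_r(\gamma)$.
\end{proof}

\begin{theorem}\label{th:plan}
For every integer $r\ge1$ and every discount sequence $\gamma$,
\[
 \R(\PLAN_r,\gamma)=O\big((r+\Phi_r(\gamma))\log T\big),
\]
with a universal constant.
\end{theorem}

\begin{proof}
An optimal buyer selects a plan of maximum surplus, so
Proposition~\ref{prop:plan} applies.
\end{proof}

\section{A nearly optimal posted-price algorithm}\label{sec:post}

A plan can be described with $2K^2$ bits, so the seller could ask the buyer to
spell it out by accepting or rejecting free goods. However, a rejection at round
$t$ costs her $v\gamma_t$, which can far exceed her stake in the last digits of a
report. The seller must refund this cost to within a factor polynomially small
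in $T$, knowing neither $v$ nor $\gamma_t$. He will refund it in later goods,
which removes the dependence on $v$. He will time these goods so that the refund
is nearly exact for all discount factors close to $1$.

We use the parameters
\[
 m=8K,\qquad M=2K^2,\qquad \ell=4m^2M,\qquad t_0=1+2K^2\ell,\qquad L=t_0+2\ell .
\]
Thus $L=O(\log^6T)$; we have not tried to optimize it. We assume $T\ge2L$, since
otherwise every algorithm has regret $O(L)$.

\begin{definition}
A discount sequence is \emph{regular} if there is a finite positive measure $\mu$
on $[0,1]$ such that $\gamma_t=\int z^{t-1}\mu(dz)$ for all $t\le2L$, where
$0^0=1$.
\end{definition}

The measure $\mu$ is unknown to the seller, and no condition is placed on the
weights after round $2L$. Geometric and quasi-hyperbolic sequences are regular.
So are the generalized hyperbolic sequences $\gamma_t=(1+(t-1)/h)^{-\alpha}$ of
\citet{LP}, because $\gamma_t=\E[e^{-(t-1)Y}]$ for a Gamma variable $Y$ with
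shape $\alpha$ and rate $h$. The case $h=1$ is polynomial discounting. By the
Cauchy--Schwarz inequality, a regular sequence has the property that
\begin{equation}\label{eq:logconvex}
 \gamma_{t+1}/\gamma_t\ \text{ is non-decreasing for }t<2L .
\end{equation}

For integers $-m\le k\le m$, let $s_k=2k^2+k$ and
$c_k=\binom{2m}{m+k}/\binom{2m}{m}$. The $s_k$ are distinct integers in
$[0,3m^2]$, the $c_k$ lie in $(0,1]$, and $s_0=0$, $c_0=1$.

\begin{lemma}\label{lem:poly}
The polynomial $Q(z)=\sum_{k=-m}^m(-1)^kc_kz^{s_k}$ satisfies
$z^\ell|Q(z)|\le2^{-m}$ on $[0,1]$.
\end{lemma}

\begin{proof}
The case $z=0$ is trivial, so let $z=e^{-y}$ with $y\ge0$. Expand $e^{-ys_k}$ in
powers of $ys_k$ up to degree $m-1$. The resulting polynomial has degree at most
$2m-2$ in $k$. Its sum against $(-1)^kc_k$ is a multiple of a finite difference
of order $2m$, and therefore vanishes. The remainder is zero for $k=0$, and is at
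most $(3m^2y)^m/m!$ in absolute value otherwise. Since $\ell\ge12m^2$,
\[
 |Q(e^{-y})|\le2m\,4^{-m}\frac{(\ell y)^m}{m!}\le2^{-m}e^{\ell y}. \qedhere
\]
\end{proof}

We call a round \emph{free} if its price is $0$ and \emph{closed} if its price is
$1$. A \emph{transmission} starting at round $t$ lasts $4m^2$ rounds. Round $t$
is free, and the buyer's answer there is the bit transmitted. If she accepts,
round $t+s_k$ is free with probability $c_k$ for each even $k\ne0$. If she
rejects, the same is done for each odd $k$. All other rounds of the transmission
are closed. The expected surpluses of the two answers differ by
\begin{equation}\label{eq:bit}
 v\sum_{k=-m}^m(-1)^kc_k\gamma_{t+s_k}=v\int z^{t-1}Q(z)\,\mu(dz),
\end{equation}
provided that $\gamma$ is regular and the transmission ends by round $2L$.

This difference is negligible unless the weights decay quickly. When they do, a
binary search with delays succeeds instead. Our algorithm lets the buyer reveal
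which case applies, by choosing between one good now and two goods later.

\begin{definition}
Algorithm $\POST_r$ proceeds as follows. Levels and plans refer to $\PLAN_r$ for
the horizon $T-L$. Rounds not mentioned are closed.
\begin{enumerate}
\item \emph{Search.} At rounds $1+2kK\ell$, for $k=0,\dots,K-1$, perform a binary
search on $[0,1]$: offer the midpoint of the current interval, and keep the upper
half if it is accepted and the lower half otherwise. Let $[a,a+\eta]$ be the
final interval and let $\hat p=a-2\eta$.
\item \emph{Test.} Round $t_0$ is free.
\item \emph{If the test is accepted,} let $f_i$ be the largest floor not
exceeding $\hat p$, and offer $\hat p$ in all rounds after $L+n_i$. If there is
no such floor, close all remaining rounds.
\item \emph{If the test is rejected,} rounds $t_0+\ell-1$ and $t_0+\ell$ are
free. Rounds $t_0+\ell+1,\dots,L$ consist of $M$ transmissions. Map the bits
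received to a plan by a fixed surjection, and run this plan in rounds
$L+1,\dots,T$.
\end{enumerate}
\end{definition}

The surjection exists because there are at most $K2^{K^2}\le2^M$ plans.

\begin{theorem}\label{th:post}
Let $\gamma$ be regular and let $\gamma'=(\gamma_{L+1},\dots,\gamma_T)$. For
every integer $r\ge1$,
\[
 \R(\POST_r,\gamma)=O\big(\log^6T+(r+\Phi_r(\gamma'))\log T\big),
\]
with a universal constant.
\end{theorem}

\begin{proof}
Call the search rounds, the test and the first rounds of the transmissions
\emph{decision rounds}. Given the past, the law of each price depends only on the
answers in earlier decision rounds, and it is a point mass in a decision round.
For a string $\sigma$ of such answers, let $V(\sigma)$ be the expected surplus of
a buyer who gives these answers and is truthful in all other rounds. Conditioning
round by round shows that any strategy has surplus at most $\E[V(\sigma)]$, where
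$\sigma$ is the string it produces. Equality requires truthfulness in the other
rounds. Thus, almost surely, an optimal buyer is truthful outside the decision
rounds and produces a maximizer of $V$. We fix a maximizer and bound the regret
for every realization of the prices. We may assume $v>0$.

\emph{Case 1: the test is accepted.} The buyer could instead have rejected it and
transmitted the plan of level $i$ with all reports equal to $f_i$, or any plan if
step 3 finds no floor. No round after $t_0$ would be worse for her, and two
closed rounds would become free. Hence $\gamma_{t_0}\ge2\gamma_{t_0+\ell}$. By
\eqref{eq:logconvex}, $\gamma_{t+\ell}\le\gamma_t/2$ for all $t\le t_0$.

A search round $t$ is followed by closed rounds until $t+2K\ell$, and
$\Gamma_{t+2K\ell}\le T4^{-K}\gamma_t\le\eta\gamma_t$. An untruthful answer at
round $t$ loses $\gamma_t|v-p_t|$ immediately. It gains at most $\eta\gamma_t$
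later, since a non-negative future surplus is available after either answer. So
it occurs only if $|v-p_t|\le\eta$. Therefore $a-\eta\le v\le a+2\eta$, which
gives $\hat p<v\le\hat p+4\eta$.

Since $T-L\ge T/2$, the smallest floor is $4\eta$ or $8\eta$. If step 3 finds no
floor, then $v\le12\eta$ and the regret is at most $12$. Otherwise $\hat p<2f_i$,
so $v\le3f_i$. The regret is then at most $L+vn_i+4\eta T\le L+3r+4$.

\emph{Case 2: the test is rejected.} From round $t_0$ on, accepting would yield
at least $v\gamma_{t_0}$, while rejecting yields at most
$vT\gamma_{t_0+\ell-1}$. Hence $\gamma_{t_0+\ell-1}\ge\gamma_{t_0}/T$. Since
$L+1\le t_0+3(\ell-1)\le2L$, property \eqref{eq:logconvex} gives
$\gamma_{L+1}\ge\gamma_{t_0}/T^3$.

Every transmission starts after round $t_0+\ell$. By Lemma~\ref{lem:poly}, the
absolute value of \eqref{eq:bit} is at most
$2^{-m}\int z^{t_0-1}\mu(dz)=2^{-m}\gamma_{t_0}$. Replacing the message by any
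other therefore changes the surplus earned during the transmissions by at most
\[
 M2^{-m}T^3\gamma_{L+1}\le2K^22^{-5K}\gamma_{L+1}\le\frac{\eta^2}{4K}\,\gamma_{L+1},
\]
where we used $(2K)^3\le2^{3K}$. The transmitted plan is thus optimal for
$(v,\gamma')$ up to this amount, which is within the tolerance of
Proposition~\ref{prop:plan} for the horizon $T-L$. The regret is at most
$L+CK(r+\Phi_r(\gamma'))$.
\end{proof}

For the standard families of sequences, deleting the first $L$ weights has
little effect.

\begin{lemma}\label{lem:shift}
For every $\gamma$, we have
$\Phi_r(\gamma')\le2(\gamma_1/\gamma_{2L})\,\Phi_r(\gamma)$. If $\gamma$ is
geometric, then $\Phi_r(\gamma')\le2\Phi_r(\gamma)$.
\end{lemma}

For a hyperbolic sequence with $h\ge1$ we have
$\gamma_1/\gamma_{2L}\le(2L)^\alpha$, which is polylogarithmic for fixed
$\alpha$. On the other hand, $\gamma'$ cannot be replaced by $\gamma$ in
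Theorem~\ref{th:post}, even for a seller who knows the sequence.

\begin{proposition}\label{prop:spike}
The regular sequence $\gamma=(1,T^{-2},\dots,T^{-2})$ has $\Phi_1(\gamma)\le2$,
but every posted-price algorithm has regret at least $(T-1)/30-1$ against it.
\end{proposition}

Both statements are proved in the Appendix.

\section{Lower bound}\label{sec:lower}

We now show that $\Phi_r$ is a lower bound for all mechanisms and for each
sequence separately. We will use the following consequence of summation by parts:
\begin{equation}\label{eq:abel}
 \text{if }\sum_{t\ge s}y_t\ge0\text{ for all }s\text{ and }0\le b_1\le\dots\le b_T,
 \text{ then }\sum_tb_ty_t\ge0 .
\end{equation}
Fix a mechanism $\A$ and a sequence $\gamma$. Let $U(v)$ be the optimal surplus
of the buyer with valuation $v$, and define her \emph{loss} by
\[
 F(v)=v\Gamma-U(v)=\min\sum_t\gamma_t\big(v(1-x_t)+\pi_t\big),
\]
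where the minimum is over strategies. The function $F$ is continuous and
non-negative, and $F(1)\le\Gamma$ because she can leave at once. We first show
that low regret against less patient buyers forces this loss to be small.

\begin{lemma}\label{lem:imitate}
Let $\gamma^0$ be a discount sequence such that $\gamma_t/\gamma^0_t$ is
non-decreasing. If $\R(\A,\gamma^0)\le r$, then $F(1)\le\Lambda_r$.
\end{lemma}

\begin{proof}
Let $u\in(0,1]$, let $(x,\pi)$ come from an optimal strategy for $(u,\gamma^0)$,
and put $z_t=ux_t-\pi_t$. Leaving before round $s$ is not an improvement, so
$\sum_{t\ge s}\gamma^0_tz_t\ge0$ for every $s$. Applying \eqref{eq:abel} with
$b_t=1/\gamma^0_t$ and with $b_t=\gamma_t/\gamma^0_t$ gives $\sum_tz_t\ge0$ and
$\sum_t\gamma_tz_t\ge0$.

The regret of this strategy is $u\sum_t(1-x_t)+\sum_tz_t\le r$. Hence
$\sum_t(1-x_t)\le r/u$, and so $\sum_t\gamma_t(1-x_t)\le H(r/u)$ because $\gamma$
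is non-increasing. Moreover, $\sum_t\gamma_tz_t\ge0$ implies
$\sum_t\gamma_t\pi_t\le u\Gamma$. The buyer $(1,\gamma)$ can use the same
strategy, so $F(1)\le H(r/u)+u\Gamma$.
\end{proof}

A small loss leaves little room for curvature. Some valuation can then be
imitated cheaply by lower ones, who leave as soon as the prices become
unattractive. To prevent this, the seller must keep his prices low.

\begin{lemma}\label{lem:curvature}
If $\lambda>0$ and $F(1)-F(v)\le\lambda$ for all $v\in[0,1]$, then
\[
 \R(\A,\gamma)\ge\frac1{16}\sum_{t=1}^T\min\Big(1,\frac{\Gamma_t}\lambda\Big).
\]
\end{lemma}

\begin{proof}
Let $v$ minimize $F(v)+4\lambda(1-v)^2$ over $[0,1]$. Comparing with the value at
$1$ shows that $v\ge1/2$. Let $(x,\pi)$ come from any optimal strategy for $v$,
and let $Y=\sum_t\gamma_t(1-x_t)$. We claim that $Y\ge8\lambda(1-v)$. This is
trivial if $v=1$. Otherwise it follows from the minimality of $v$ and the bound
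$F(v+\delta)\le F(v)+\delta Y$, by letting $\delta\downarrow0$.

For $\delta\in[0,1/2]$, minimality now gives
\[
 F(v-\delta)\ge F(v)-8\lambda(1-v)\delta-4\lambda\delta^2
 \ge F(v)-\delta Y-4\lambda\delta^2 .
\]
Equivalently,
$U(v-\delta)\le\sum_t\gamma_t((v-\delta)x_t-\pi_t)+4\lambda\delta^2$. The buyer
with valuation $v-\delta$ may follow the strategy of $v$ and leave before round
$s$, so $U(v-\delta)\ge\sum_{t<s}\gamma_t((v-\delta)x_t-\pi_t)$. Subtracting, and
using $x_t\le1$ and $v\ge\delta$, we obtain
$\sum_{t\ge s}\gamma_t(v-\delta-\pi_t)\ge-4\lambda\delta^2$. Therefore, for every
$s$,
\[
 \sum_{t\ge s}\gamma_t(v-\pi_t)\ge G(\Gamma_s),
 \qquad\text{where}\quad G(y)=\max_{0\le\delta\le1/2}(\delta y-4\lambda\delta^2).
\]
The function $G$ is convex and $G(0)=0$. Apply \eqref{eq:abel} with
$b_t=1/\gamma_t$ and $y_t=\gamma_t(v-\pi_t)-G(\Gamma_t)+G(\Gamma_{t+1})$. Together
with convexity, this gives
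\[
 \sum_t(v-\pi_t)\ge\sum_t\frac{G(\Gamma_t)-G(\Gamma_{t+1})}{\Gamma_t-\Gamma_{t+1}}
 \ge\sum_t\frac{G(\Gamma_t)}{\Gamma_t}.
\]
Finally, the choice $\delta=\min(\frac12,\frac y{8\lambda})$ shows that
$G(y)/y\ge\delta/2\ge\frac1{16}\min(1,y/\lambda)$.
\end{proof}

\begin{theorem}\label{th:lower}
Every mechanism $\A$ satisfies $\R(\A,\gamma)\ge D/16$ for every $\gamma$. If
$r(\A)\le r$, then for every $\gamma$,
\[
 \R(\A,\gamma)\ge\frac1{16}\Phi_r(\gamma).
\]
\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{lem:curvature} with $\lambda=\Gamma$. It implies
$r(\A)\ge1/16$. For the second, let $c>1$. There is
$\beta\le\min_{t<T}\gamma_{t+1}/\gamma_t$ such that the regret against
$\gamma^0_t=\beta^{t-1}$ is at most $cr$. Lemma~\ref{lem:imitate} gives
$F(1)\le\Lambda_{cr}\le c\Lambda_r$. Let $c\downarrow1$. Since $F\ge0$,
Lemma~\ref{lem:curvature} applies with $\lambda=\Lambda_r$.
\end{proof}

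We can now compare the upper and lower bounds. The first consequence is that
every mechanism is matched by a single member of our family, against all buyers
at once.

\begin{corollary}\label{cor:dominate}
Let $\A$ be any mechanism and let $r=\lceil r(\A)\rceil$. Then, for every
$\gamma$,
\[
 \R(\PLAN_r,\gamma)\le O(\log T)\cdot\big(r(\A)+\R(\A,\gamma)\big).
\]
With a polylogarithmic factor in place of $O(\log T)$, the same holds for
$\POST_r$ against every geometric sequence, and against every regular sequence
for which $\gamma_1/\gamma_{2L}$ is polylogarithmic.
\end{corollary}

\begin{proof}
Theorem~\ref{th:lower} gives $r\le17\,r(\A)$ and
$\Phi_r(\gamma)\le16\,\R(\A,\gamma)$. Apply Theorem~\ref{th:plan}, or
Theorem~\ref{th:post} and Lemma~\ref{lem:shift}.
\end{proof}

The second consequence is the cost of not knowing $\gamma$. A seller who knows
$D$ can take $r=\lceil D\rceil$. By Lemma~\ref{lem:duration}, his regret is then
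$O(D\log T)$, which is optimal up to the logarithm. Without this knowledge the
exponent changes.

\begin{corollary}\label{cor:threehalves}
For every $\gamma$, $\R(\PLAN_1,\gamma)=O(D^{3/2}\log T)$. Conversely, for each
integer $1\le h\le T^{2/3}$ there is a sequence with $D\le2h$ such that, for all
$r\ge1$, every mechanism with $r(\A)\le r$ has regret at least
$h^{3/2}/(192\sqrt r)$ against it.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{th:plan} and Lemma~\ref{lem:duration}.
For the converse, let $\gamma_t=1$ for $t\le h$ and $\gamma_t=h^2/T^2$ afterwards.
Then $h\le\Gamma\le2h$ and $\sum_tt\gamma_t\le2h^2$, so $D\le2h$. We have
$\Lambda_r\le3\sqrt{rh}$: take $u=\sqrt{r/h}$ if $r\le h$, and use
$\Lambda_r\le\Gamma$ otherwise. Since $\Gamma_t\ge h^2/(2T)$ for
$t\le\lceil T/2\rceil$,
\[
 \Phi_r(\gamma)\ge\frac T2\min\Big(1,\frac{h^{3/2}}{6T\sqrt r}\Big)
 =\frac{h^{3/2}}{12\sqrt r}.
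\]
Theorem~\ref{th:lower} completes the proof.
\end{proof}

A guarantee of the form $\R(\A,\gamma)\le CD^a$ for all $\gamma$ implies
$r(\A)\le C$. No such guarantee is therefore possible with a fixed $a<3/2$ and
$C=T^{o(1)}$. In particular, every mechanism with polylogarithmic myopic regret
has nearly linear regret against a buyer for whom an informed seller achieves
$O(T^{2/3}\log T)$. When $h\ge2L$, the sequence in the proof is regular and has
$\gamma_1=\gamma_{2L}$, so this gap also holds within posted-price algorithms.

The gap is caused by the fact that prices cannot be negative. The following
result is proved in the Appendix.

\begin{proposition}\label{prop:subsidy}
If the seller may pay the buyer, there is a mechanism, independent of $\gamma$,
with regret $O(D\log^2T)$ for every $\gamma$. The lower bound $D/16$ remains valid
for such mechanisms.
\end{proposition}

\section{Examples}\label{sec:examples}

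Table~\ref{tab:rates} evaluates our bounds for buyers with time scale $h$. Up to
polylogarithmic factors, the middle column is the optimal regret of an informed
seller. In the same sense, the last column is attained in all rows by the single
posted-price algorithm $\POST_1$. Since $\Phi_r\ge\Phi_1/r$ for $r\ge1$, no
mechanism with polylogarithmic myopic regret can do better in any row. The
calculations are in the Appendix.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}
Discount sequence $\gamma_t$ & Known: $D$ & Unknown: $\Phi_1$\\\hline
$(1+\frac{t-1}h)^{-\alpha}$, $1<\alpha<2$ & $h^{\alpha-1}T^{2-\alpha}$ & $h^{\alpha-1/2}T^{2-\alpha}$\\
$(1+\frac{t-1}h)^{-2}$ & $h\log(T/h)$ & $h^{3/2}\log(T/h^{3/2})$\\
$(1+\frac{t-1}h)^{-\alpha}$, $\alpha>2$ & $h$ & $h^{1+1/(2\alpha-2)}$\\
$(1-\frac1h)^{t-1}$ & $h$ & $h\log h$
\end{tabular}
\caption{Orders of magnitude, with constants depending only on $\alpha$. The
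first three rows assume $h\ge1$ and $T\ge2h^{1+1/(2\alpha-2)}$. The last assumes
$h\ge2$ and $T\ge h^2$.}
\label{tab:rates}
\end{table}

For polynomial discounting ($h=1$), the two columns agree, so the exponent
$\alpha$ need not be known. Not knowing the time scale costs a power of $h$ for
every fixed $\alpha>1$. This power tends to zero as $\alpha\to\infty$, and only a
logarithm remains in the geometric case. For $\alpha\le1$ we have
$D=\Omega(T/\log T)$, so even an informed seller has nearly linear regret.

\section{Conclusion}

We characterized, up to a logarithmic factor, the regret achievable against a
strategic buyer whose time preferences are arbitrary and unknown. The seller has
one parameter to choose, his regret against myopic buyers, and \eqref{eq:phi}
then determines what he can guarantee against all others. For the usual models of
discounting, posted prices suffice. We have not determined whether the factor
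$\log T$ in Theorem~\ref{th:plan} is necessary, or what posted prices can achieve
when the initial weights are not regular. It would also be interesting to find
the analogue of $\Phi_r$ for several competing buyers.

\appendix
\section{Appendix}

\subsection{The first rounds of a posted-price algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Primes denote the quantities associated with $\gamma'$. Let
$b=\gamma_1/\gamma_{2L}$. For $x\le L$ we have $H(x)\le x\gamma_1\le bH'(x)$. For
$x>L$,
\[
 H(x)\le H(x+L)=H(L)+H'(x)\le(b+1)H'(x).
\]
Thus $H\le2bH'$ everywhere, and in particular $\Gamma\le2b\Gamma'$. It follows
that $\Lambda_r\le2b\Lambda_r'$. Since $\Gamma'_t\le\Gamma_t$, the first claim
follows.

If $\gamma$ is geometric, rescale $\gamma'$ to $(\gamma_1,\dots,\gamma_{T-L})$.
Then $\Gamma'_t\le\Gamma_t$, and $H'(x)=H(\min(x,T-L))\ge H(x)/2$ because
$T-L\ge T/2$. We conclude in the same way.
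\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spike}]
The sequence is regular, with $\mu$ supported on $\{0,1\}$. We have
$\Lambda_1\ge H(1)=1$ and $\Gamma_t\le1/T$ for $t\ge2$, so $\Phi_1\le2$.

Condition on the first price. Each of the two answers leads to a game of $n=T-1$
rounds with an undiscounted buyer. In such a game, let $U(v)\ge0$ be her optimal
surplus and $X(v)$ her expected number of purchases under an optimal strategy.
The regret is $v(n-X(v))+U(v)\ge0$. Suppose that two valuations $1/2\le v<v'$
both have regret at most $n/10$. Then $X(v)\ge4n/5$ and
$n/10\ge U(v')\ge(v'-v)X(v)$, so $v'-v\le1/8$.

Hence at least one of the valuations $1/2$, $3/4$ and $1$ has regret above $n/10$
in both games. Average over these three valuations and over the first price. The
first round contributes at least $-1$, which gives the bound.
\end{proof}

\subsection{Mechanisms with subsidies}

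\begin{proof}[Proof of Proposition~\ref{prop:subsidy}]
The proof of Lemma~\ref{lem:curvature} does not use the sign of the payments.
Since $U$ is non-decreasing, its hypothesis holds with $\lambda=\Gamma$. This
gives the lower bound.

For the upper bound, let $B_0=\{1\}$ and $N=2(K+1)$. The buyer selects a block
$B_i$, with $0\le i\le K$, and reports $q_1,\dots,q_K\in\eta\mathbb Z\cap[2\eta,1]$.
The rounds before $B_i$ are closed. In each round of $B_i$ she is paid $N$, and
the price is $q_j/2$ with probability $q_j/(2K)$ for each $j$, and $1$ otherwise.
In each later block $B_j$, the price is $q_j-2\eta$.

A block of weight $w$ gives her a surplus between $Nw$ and $Nw+\Gamma$. Some
block has weight at least $\Gamma/(K+1)$ and so gives at least $2\Gamma$. The
selected block therefore has weight $w\ge\Gamma/N$. Since
$w\min B_i\le\sum_tt\gamma_t=D\Gamma$, this block ends by round $2DN$. The regret
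up to that round is at most $2DN(N+1)$.

If $v<16\eta$, the remaining regret is at most $16$. Otherwise,
Lemma~\ref{lem:score} applies to each report, as in Step 2 of
Proposition~\ref{prop:plan}. The remaining regret is then at most
$4+16K\sum_t\Gamma_t/w\le4+16KND$.
\end{proof}

\subsection{Calculations for Table~\ref{tab:rates}}

In every row, $\Gamma=\Theta(h)$ and $H(x)=\Theta(\min(x,h))$. Hence
\[
 \Lambda_1=\Theta\Big(\inf_{0<u\le1}\{uh+\min(1/u,h)\}\Big)=\Theta(\sqrt h).
\]
Let $\rho_t=(1+t/h)^{1-\alpha}$ in the first three rows and
$\rho_t=(1-1/h)^{t-1}$ in the last. Summing the tails gives $\Gamma_t=O(h\rho_t)$
for all $t$, and $\Gamma_t=\Omega(h\rho_t)$ for $t\le T/2$. Since $\rho_t$ is
decreasing,
\[
 D=\Theta\Big(\sum_{t\le T}\rho_t\Big),\qquad
 \Phi_1=\Theta\Big(\sum_{t\le T}\min(1,\sqrt h\,\rho_t)\Big).
\]
In the first three rows, the terms of the second sum are of order $1$ up to
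$t=h^{1+1/(2\alpha-2)}$, and of order $h^{\alpha-1/2}t^{1-\alpha}$ afterwards. In
the last row, they equal $1$ for $\Theta(h\log h)$ rounds, and the remaining ones
sum to $O(h)$. This gives the entries of the table.

Finally, for $\alpha\le1$ and $h\ge1$, the sequence $t\gamma_t$ is
non-decreasing. The normalized weights then stochastically dominate those of the
sequence $1/t$, whose duration is $\Theta(T/\log T)$.

\end{document}
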